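\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\proofcase}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Approximate-Stability in Fair Allocation of Indivisible Goods:\\ A Tight Bound for Two Agents and an Algorithm for Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation algorithm is approximately-stable if a small mistake in an agent's report changes her utility by a bounded factor, and a mistake that keeps her ordering of all bundles does not change it at all. We consider positive additive valuations with a common total $T$, and mistakes of $L_1$-size at most $\alpha$ that keep the ranking of the goods. For two agents and $\alpha\le T/3$, Menon and Larson obtained pairwise maximin share fairness and Pareto optimality with the factor $2+12\alpha/T$. We improve this to $2+\alpha/(T-\alpha)$ and show that the new factor is optimal on this whole range for real valuations. For integer valuations it is optimal up to $O(1/T)$ when $T$ and $\alpha\ge6$ are even. We then turn to their open question about more agents. For any number $n$ of agents with integer valuations, we give an EF1 and Pareto optimal algorithm with factor $O((1+\alpha)\,n^{12}\log^2 n)$, independent of $T$ and of the number of goods. For $n\ge3$, any such factor must be $\Omega(\alpha/n)$. Neither of our algorithms runs in polynomial time.
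\end{abstract}

\section{Introduction}

Fair division procedures often ask each participant to spread a fixed number of points over the goods. A participant may know which goods she likes best and still get the numbers slightly wrong. Menon and Larson \cite{ML20} showed that under several standard rules, including maximum Nash welfare, such a mistake can cost her almost all of her utility. They introduced \emph{approximate-stability} to measure this effect. Their main theorem concerns two agents with $T$ points each and mistakes of total size at most $\alpha\le T/3$. It says that the rank-leximin algorithm, which returns a pairwise maximin share (PMMS) and Pareto optimal (PO) allocation, changes the utility of the mistaken agent by a factor of at most $2+12\alpha/T$.

This bound allows a tiny mistake to halve an agent's utility. Can a better algorithm avoid that? Consider the six goods in Table~\ref{tab:intro}. In the instance on the left, every PMMS and PO allocation gives one of the agents both of her favourite goods. By symmetry, say that agent~2 gets $x$ and $y_2$. Now suppose that agent~1's report was a mistake, and that her true values are those on the right. She then has utility at most $498$. Had she reported correctly, every PMMS and PO allocation would have given her $x$ and $y_1$, which are worth $993$. (We verify these statements in Section~\ref{sec:lb2}.) So a factor close to $2$ is unavoidable.

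\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
 & agent 1 & agent 2\\ \hline
$x$ & 496 & 496\\
$y_1$ & 495 & 3\\
$y_2$ & 3 & 495\\
each of $d_1,d_2,d_3$ & 2 & 2
\end{tabular}
\qquad
\begin{tabular}{l|cc}
 & agent 1 & agent 2\\ \hline
$x$ & 498 & 496\\
$y_1$ & 495 & 3\\
$y_2$ & 4 & 495\\
each of $d_1,d_2,d_3$ & 1 & 2
\end{tabular}
\caption{The reported instance (left) and the true instance (right).}\label{tab:intro}
\end{table}

A second question, left open in \cite{ML20}, is what can be done with more than two agents. We address both questions in the model of \cite{ML20}, where valuations are additive and positive and a mistake keeps the ranking of the goods.

For two agents and $\alpha\le T/3$, we give a PMMS and PO algorithm with factor
\[
2+\frac{\alpha}{T-\alpha}
\]
(Theorem~\ref{thm:ub2}). At $\alpha=T/3$ this is $5/2$, where the earlier bound is $6$. No PMMS and PO algorithm does better for real valuations. For integer valuations with even $T$ and even $\alpha\ge6$, none does better by more than $O(1/T)$ (Theorem~\ref{thm:lb2}).

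With more agents PMMS allocations need not exist, so we ask for envy-freeness up to one good (EF1). For every $n$, we give an EF1 and PO algorithm whose factor on integer valuations is $O((1+\alpha)\,n^{12}\log^2n)$, for all $\alpha$, all $T$ and any number of goods (Theorem~\ref{thm:ubn}). We also prove a lower bound of $\alpha/(2n+2)$ for $n\ge3$ and large $T$ (Theorem~\ref{thm:lbn}). Thus, for each fixed $n\ge3$, the best factor that holds for all integer instances grows as $\Theta(\alpha)$.

\section{Preliminaries}

There are $n\ge2$ agents and a set $\G$ of $m$ indivisible goods. Agent $i$ has an additive valuation $v_i$ with $v_i(g)>0$ for every good $g$ and $v_i(\G)=T$. Values are real numbers unless we say that they are integers. An allocation $A=(A_1,\dots,A_n)$ is an ordered partition of $\G$. All algorithms are deterministic.

\begin{definition}[PO, PMMS and EF1]
An allocation $A$ is PO if no allocation gives every agent at least as much utility and some agent more. It is PMMS if, for all $i\ne j$ and $B\subseteq A_i\cup A_j$,
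\[
v_i(A_i)\ge\min\{v_i(B),\,v_i((A_i\cup A_j)\setminus B)\}.
\]
It is EF1 if, for all $i,j$ with $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.
\end{definition}

\subsection{Stability}

The notions in this subsection are from \cite{ML20}.

\begin{definition}[neighbours and equivalent valuations]
A valuation $v'$ is an $\alpha$-neighbour of $v$ if the two have the same total, induce the same weak order on single goods, and satisfy $\sum_g|v(g)-v'(g)|\le\alpha$. Two valuations are equivalent if they induce the same weak order on all bundles.
\end{definition}

Because the totals agree, $\alpha$-neighbours satisfy
\begin{equation}\label{eq:close}
|v(S)-v'(S)|\le\alpha/2\qquad\text{for every }S\subseteq\G.
\end{equation}

\begin{definition}[$(\epsilon,\alpha)$-approximately-stable algorithm]\label{def:stable}
Fix an agent $i$ and the reports of the others. Let $u$ and $u'$ be her utilities, both measured by $v_i$, when she reports $v_i$ and $v_i'$. For $\epsilon\ge1$, an algorithm is $(\epsilon,\alpha)$-weakly-approximately-stable if $u\le\epsilon u'$ and $u'\le\epsilon u$ whenever $v_i'$ is an $\alpha$-neighbour of $v_i$. It is $(\epsilon,\alpha)$-approximately-stable if, in addition, $u=u'$ whenever $v_i'$ is equivalent to $v_i$.
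\end{definition}

Our algorithms satisfy the stronger notion, and our lower bounds apply to the weaker one.

\subsection{Some Q \& A on the model}

\textbf{Why EF1 when there are more than two agents?} The stronger fairness notions studied in \cite{ML20} are unavailable in general, even without stability. PMMS allocations need not exist \cite{Azi26,BLL26}, and envy-freeness up to any good can be incompatible with PO even when all values are positive \cite{MRT26}.

\medskip\noindent
\textbf{Where does integrality matter?} Our bound for $n$ agents has an additive term proportional to $\alpha$. It becomes a multiplicative bound because, with integer values, a non-empty bundle is worth at least $1$. Rescaling the instances of Theorem~\ref{thm:lbn} shows that, with real values and $n\ge3$, no EF1 and PO algorithm has a finite factor for any $\alpha>0$.

\section{Related work}

\textbf{Stability in fair division.} The closest work is that of Menon and Larson \cite[Theorem~5]{ML20}, whose algorithm goes back to Ramaekers \cite{Ram13}. They also rule out exact stability for EF1 and PO algorithms. We know of no later improvement of their bound, and of no approximately-stable EF1 and PO algorithm for three or more agents with a factor independent of $T$. Recent papers study other effects of inaccurate reports. Dang et al.\ \cite{DHM26} bound the envy that noise can cause, and Konev et al.\ \cite{KPKP26} count the goods that must be moved to restore EF1 after a perturbation. The dichotomy behind our two-agent algorithm (Claim~\ref{clm:agree}) is a form of the one behind the undercut procedure \cite{BKK12}.

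\medskip\noindent
\textbf{Connections to matching markets.} Our algorithm for $n$ agents starts with a unit-demand market that uses artificial money. Demange and Gale \cite{DG85} showed that buyers cannot manipulate the minimum equilibrium prices of such a market. Condition (E4) below comes from the known characterization of these prices \cite{MT10,MS15}. Price caps, together with general-position assumptions, were studied by Aggarwal et al.\ \cite{AMPP09} and by Andersson and Svensson \cite{AS14}. Lemmas~\ref{lem:exist} and~\ref{lem:sp} adapt this theory, and we include proofs because we need a particular version of it. The use of slightly enlarged capacities in the existence proof resembles arguments for rent division with a secretive agent \cite{AFP18}.

\medskip\noindent
\textbf{Connections to Nash welfare.} Caragiannis et al.\ \cite{CKM19} proved that maximum Nash welfare allocations are EF1 and PO, and we use their transfer argument in Lemma~\ref{lem:ef1}. Treating expensive goods separately from the others is an idea of Cole and Gkatzelis \cite{CG15}. Beginning with a matching that accounts for the value of the low-ranked goods appears in \cite{GKK20}.

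\section{Approximate-Stability for Two Agents}

Throughout this section, $0<\alpha\le T/3$ and
\[
\rho=2+\frac{\alpha}{T-\alpha}=\frac{2T-\alpha}{T-\alpha}.
\]

\subsection{How stable can a PMMS and PO algorithm be?}\label{sec:lb2}

\begin{theorem}\label{thm:lb2}
Let $0<\alpha\le T/3$, and consider an $(\epsilon,\alpha)$-weakly-approximately-stable algorithm that returns PMMS and PO allocations for two agents and six goods. If it accepts all real valuations, then $\epsilon\ge\rho$. If it accepts all integer valuations, and $T\ge20$ and $\alpha\ge6$ are even, then
\[
\epsilon\ge\frac{2T-\alpha-8}{T-\alpha+2}=\rho-O(1/T).
\]
\end{theorem}

\begin{proof}
We begin with integers. Put $\ell=T/2-5\ge5$ and $c=\alpha/2+1\ge4$. For $\{i,j\}=\{1,2\}$, consider the following two valuations of agent $i$.
\[
\begin{array}{c|cccc}
 & x & y_i & y_j & \text{each of }d_1,d_2,d_3\\ \hline
a_i & \ell+1 & \ell & 3 & 2\\
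b_i & \ell+3 & \ell+4-c & c & 1
\end{array}
\]
Both rows have total $T$. Both are strictly decreasing, since $T/2-1>\alpha+2$. Their distance is $2+(c-4)+(c-3)+3=\alpha$, so they are $\alpha$-neighbours. Both value $\{x,d_1,d_2\}$ at $T/2$, so PMMS requires utility at least $T/2$.

First, suppose that $j$ reports $a_j$, that $i$ reports $a_i$ or $b_i$, and that $i$ receives $x$. We claim that $i$ also receives $y_i$. If not, she must hold $y_j$ or two of the $d$'s in order to reach $T/2$. Exchanging $y_j$, or those two goods, for $y_i$ makes both agents strictly better off, contrary to PO.

Second, we claim that $i$ receives $x$ when the reports are $b_i$ and $a_j$. The other goods are worth $T/2+2$ to her in total, so without $x$ she must hold $y_j$ and one of the $d$'s. Exchanging these two goods for $x$ again benefits both agents, as $\ell+3>c+1$ and $\ell+2>\ell+1$.

Now let $j$ be the agent who receives $x$ at $(a_1,a_2)$. She also receives $y_j$. Let the true valuation of the other agent $i$ be $b_i$. By reporting $a_i$ she obtains at most $\ell+7-c=(T-\alpha+2)/2$. By reporting $b_i$ she obtains $x$ and $y_i$, which are worth $2\ell+7-c=(2T-\alpha-8)/2$. This proves the integer bound.

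For real valuations, take a large even $T'$, let $\alpha'$ be the largest even integer not exceeding $\alpha T'/T$, and multiply the instances for $(T',\alpha')$ by $T/T'$. The resulting bound tends to $\rho$ as $T'\to\infty$.
\end{proof}

\subsection{half-or-best: An optimal algorithm for two agents}

The algorithm treats the agents differently. If there is an envy-free allocation, agent~1 chooses her favourite one. Otherwise agent~2 takes her best bundle among those worth less than half.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: half-or-best.} Let $\cE=\{B\subseteq\G: v_2(B)\ge T/2\ge v_1(B)\}$.
\begin{description}[nosep]
\item[Phase 1.] If $\cE\ne\emptyset$, choose $B\in\cE$ to minimize $v_1(B)$ and, subject to that, to maximize $v_2(B)$.
\item[Phase 2.] If $\cE=\emptyset$, choose $B$ with $v_2(B)<T/2$ to maximize $v_2(B)$ and, subject to that, to minimize $v_1(B)$.
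\end{description}
Break remaining ties by a fixed order on bundles, and return $(\G\setminus B,B)$.
\end{minipage}}
\end{center}

Call a bundle \emph{lean} for $v$ if each of its proper subsets has $v$-value less than $T/2$. We need three claims, whose proofs are in Appendix~\ref{app}. In the last two, $v'$ is an $\alpha$-neighbour of $v$.

\begin{claim}\label{clm:agree}
If $\cE=\emptyset$, then no bundle is worth exactly $T/2$ to either agent, and the agents agree on which bundles are worth less than $T/2$.
\end{claim}

\begin{claim}\label{clm:lean}
Suppose $v'(S)\ge T/2$. If $v'(A)\le v'(S)$, or if $A$ is lean for $v$, then $v(A)\le\rho\,v(S)$.
\end{claim}

\begin{claim}\label{clm:below}
Suppose that no bundle has $v'$-value $T/2$, and that $S$ maximizes $v'$ among the bundles of $v'$-value less than $T/2$. If $v'(A)<T/2$, then $v(A)\le\rho\,v(S)$.
\end{claim}

\begin{theorem}\label{thm:ub2}
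For two agents with positive additive valuations, half-or-best returns a PMMS and PO allocation. It is $(2+\frac{\alpha}{T-\alpha},\alpha)$-approximately-stable for every $\alpha\in(0,T/3]$.
\end{theorem}

\begin{proof}
By Claim~\ref{clm:agree}, the chosen bundle satisfies $v_1(B)\le T/2$ in both phases. So agent~1 always receives at least $T/2$ according to her report. Agent~2 receives at least $T/2$ in Phase~1 and exactly her maximin share in Phase~2. This gives PMMS. In a Pareto improvement, agent~2's bundle would again be a candidate in the same phase (in Phase~2, by Claim~\ref{clm:agree}), and the algorithm would prefer it to $B$. This gives PO.

Comparing a bundle with $T/2$ is the same as comparing it with its complement. Hence equivalent reports give the same output. Now let an agent receive $A$ when she reports her valuation $v$, and $S$ when she reports an $\alpha$-neighbour $v'$.

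\proofcase{Case 1. The agent is agent 1.} We have $v(A)\ge T/2$, so $v(S)\le2v(A)$. We also have $v'(S)\ge T/2$.

If the true report leads to Phase~1, then $v'(A)\le v'(S)$. Indeed, otherwise $\G\setminus A$ would belong to $\cE$ under the mistaken report too, and would be preferred to $\G\setminus S$. If the true report leads to Phase~2, then adding any good of $A$ to agent~2's bundle takes it above $T/2$. By Claim~\ref{clm:agree}, $A$ is then lean for $v$. In both cases Claim~\ref{clm:lean} gives $v(A)\le\rho\,v(S)$.

\proofcase{Case 2. The agent is agent 2.} Recall that $v_1(A)\le T/2$ and $v_1(S)\le T/2$. If the true report leads to Phase~1, then $v(S)\le T\le2v(A)$. If it leads to Phase~2, then Claim~\ref{clm:agree} gives $v(S)<T/2$, and so $v(S)\le v(A)$.

For the other direction, note that $A$ is lean for $v$. This is clear in Phase~2. In Phase~1, a proper subset of $A$ worth at least $T/2$ would belong to $\cE$ and have smaller $v_1$-value. So if the mistaken report leads to Phase~1, Claim~\ref{clm:lean} applies. If it leads to Phase~2, then Claim~\ref{clm:agree} gives $v'(A)<T/2$, and Claim~\ref{clm:below} applies.
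\end{proof}

\section{Approximate-Stability for Any Number of Agents}

\subsection{Can the factor depend only on $\alpha/T$?}

With three agents, one good may account for almost all of $T$ while two agents compete for the rest. This rules out a bound of the kind in Theorem~\ref{thm:ub2}.

\begin{theorem}\label{thm:lbn}
Let $n\ge3$, $\ell=\lfloor\alpha/2\rfloor+2$ and $T\ge2n\ell^2$. If an EF1 and PO algorithm for $n$ agents, $2n$ goods and integer valuations is $(\epsilon,\alpha)$-weakly-approximately-stable, then $\epsilon\ge\alpha/(2n+2)$.
\end{theorem}

\begin{proof}
We may assume $\alpha>2n+2$, so that $\ell>n+1$. Give all agents the same valuation, with $n+1$ \emph{unit} goods of value $1$, a good $x$ of value $\ell$, and $n-2$ \emph{huge} goods. All huge goods but one have value $2\ell^2$. The last one, $h$, has the remaining value, which exceeds $2\ell^2$.

Some agent receives only unit goods, so by EF1 nobody receives two non-unit goods. Hence the agent $i$ who receives $x$ has utility between $\ell$ and $2\ell$. Let her mistakenly report $2$ for $x$ and add $\ell-2$ to $h$. This is an $\alpha$-neighbour of her valuation.

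She can no longer receive $x$. If she did, no other agent could hold two unit goods, since exchanging them for $x$ would be a Pareto improvement. So $i$ would hold $x$ and at least two unit goods, while some other agent would have utility at most $1$. This violates EF1. Thus $i$ either receives a huge good and gains a factor of at least $\ell$, or receives only unit goods and loses a factor of at least $\ell/(n+1)$.
\end{proof}

\subsection{match-and-divide: An approximately-stable EF1 and PO algorithm}

\begin{theorem}\label{thm:ubn}
For every $n\ge2$ there are a number $\Gamma=O(n^6\log n)$ and an algorithm for $n$ agents with positive additive valuations that has the following properties.
\begin{enumerate}[label=\roman*),nosep]
\item It returns an EF1 and PO allocation.
\item Its output does not change when a report is replaced by an equivalent one.
\item For every $\alpha>0$ and every mistake that is an $\alpha$-neighbour, the utilities of Definition~\ref{def:stable} satisfy $u\le\Gamma^2(u'+\alpha)$ and $u'\le\Gamma^2(u+\alpha)$.
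\end{enumerate}
On integer valuations it is $(\Gamma^2(1+\alpha),\alpha)$-approximately-stable for every $\alpha>0$.
\end{theorem}

If $m\le n$, match the goods to the first $m$ agents, using only the rankings of single goods to select a matching that is Pareto optimal among such matchings. This is EF1. It is PO because a Pareto improvement must again give one good to each of these agents. Mistakes do not affect it. So we assume $m>n$ from now on.

We first give an overview. A market in which each agent buys at most one good assigns a rescaled valuation to every agent, in a way that she cannot manipulate to her advantage. Prices are capped, and an agent who buys a very expensive good receives that good alone. The other goods are divided by maximizing a welfare function that is logarithmic for small utilities and linear for large ones. The logarithmic part yields EF1. The linear part lets us exclude Pareto improvements that involve the expensive goods. Every rescaled utility ends up in a range whose endpoints depend only on $n$, and this yields stability.

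We use the constants
\[
K=30n^2,\qquad \Delta=2nK\lceil\ln K\rceil,\qquad C=(n+1)\Delta,\qquad \Gamma=72n(n+1)C.
\]

\subsubsection{Replacing a report by a path of valuations}

Property ii) prevents us from using multiples of the reported valuation. Instead, let a \emph{class} be the set of all positive real additive valuations, of any total, that induce a given weak order on bundles. There are finitely many classes, and each is closed under positive linear combinations. For a class $\cC$, list the goods as $g_1,\dots,g_m$ from best to worst, breaking ties by a fixed order, and put $G_k=\{g_k,\dots,g_m\}$.

\begin{lemma}\label{lem:path}
For each class $\cC$ there is a continuous, piecewise linear path $(w^t)_{t\in[0,1]}$ of additive valuations such that:
\begin{enumerate}[label=\alph*),nosep]
\item $w^0=0$, $w^t\in\cC$ for $t>0$, each $w^t(g)$ is strictly increasing in $t$, and $w^1(G_{n+1})=2n$;
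\item if $w^t(S)\ge\frac1{6n}$ and $w^t(S')\le2C$, then $v(S')\le\Gamma v(S)$ for every $v\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=2/\Gamma$. For $k\le n+1$ and $v\in\cC$, the family $\{S:v(S)<\eta v(G_k)\}$ is an initial segment of the common order on bundles. For fixed $k$ these families are therefore nested. Choose $z_k\in\cC$ whose family is largest, scaled so that $z_k(G_k)=1$. Start at $0$ and move along straight segments, adding $6Cz_1$, then $6Cz_2$, and so on. Stop when $G_{n+1}$ has value $2n$. This happens on or before segment $n+1$. After parametrizing by $[0,1]$, we have a).

For b), let $w=w^t$ lie on segment $k$, and let $v\in\cC$. Suppose $v(S)<\eta v(G_k)$. Then $v(S)<\eta v(G_l)$, and hence $z_l(S)<\eta$, for all $l\le k$. This gives $w(S)<6C(n+1)\eta=\frac1{6n}$, a contradiction. So $v(S)\ge\eta v(G_k)$.

It remains to show $v(S')\le2v(G_k)$. This is clear for $k=1$. For $k>1$ we have $w(G_{k-1})\ge6C>w(S')$. If $v(g_{k-1})\le v(G_k)$, it follows that $v(S')<v(G_{k-1})\le2v(G_k)$. Otherwise $w(g_{k-1})>w(G_{k-1})/2\ge3C$, so $S'\subseteq G_k$.
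\end{proof}

We fix one such path for every class, and write $w_i^t$ for the path of the class reported by agent $i$.

\subsubsection{A matching market with price caps}

Each agent $i$ has a cap $C_i\in[C,2C]$ that does not depend on the reports. We choose the caps in general position, as follows. Call two positive numbers \emph{adjacent} if they equal $w^t(g)$ and $w^t(g')$ for one of the fixed paths, one time $t$, and some goods $g,g'$. Each number is adjacent to only finitely many numbers. Call two numbers \emph{linked} if they are equal or are joined by at most $n$ adjacencies. Let $F$ be the finite set consisting of $1$ and the values $w^1(g)$ over all paths and goods. Choose rational caps one at a time, so that no cap is linked to another cap or to an element of $F$.

\begin{definition}[equilibrium]
Consider prices $p(g)\ge1$, times $t_i\in(0,1]$, and a partial matching $\mu$ of agents to goods. Write $w_i=w_i^{t_i}$, and say that $i$ demands $g$ if $\min\{C_i,w_i(g)\}=p(g)$. These data form an equilibrium if:
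\begin{enumerate}[label=\textup{(E\arabic*)},nosep]
\item $\min\{C_i,w_i(g)\}\le p(g)$ for all $i$ and $g$;
\item every matched agent $i$ has $w_i(\mu_i)=p(\mu_i)<C_i$;
\item every unmatched agent has $t_i=1$, and every unmatched good has price $1$;
\item for every non-empty set $Y$ of goods priced above $1$, more than $|Y|$ agents demand a good in $Y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:exist}
Every profile of classes has an equilibrium.
\end{lemma}

\begin{proof}
For $p\in[1,3C]^{\G}$, let $t_i(p)>0$ be the largest time at which (E1) holds for agent $i$. Let $D_i(p)$ consist of the goods she demands at that time, together with a symbol $\bot$ if $t_i(p)=1$. This set is non-empty. A good belongs to it exactly when there is some time at which she demands the good and (E1) holds for her. By compactness of $[0,1]$, the correspondence $D_i$ therefore has a closed graph.

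Let $x_i$ be a probability distribution on $\G\cup\{\bot\}$, and call $x(g)=\sum_ix_i(g)$ the load of $g$. Map $(p,x)$ to the set of pairs $(p',x')$ in which each $x_i'$ is supported on $D_i(p)$ and $p'\in[1,3C]^{\G}$ maximizes $\sum_gp'(g)\,(x(g)-1-\frac1n)$. Kakutani's theorem gives a fixed point $(p,x)$. Put $t_i=t_i(p)$.

A good with load above $1+\frac1n$ would have price $3C$, at which nobody demands it. So all loads are at most $1+\frac1n$, with equality for goods priced above $1$. This gives (E4). Also, any $k\ge1$ agents with $t_i<1$ together demand at least $kn/(n+1)>k-1$ goods. By Hall's theorem, the demand graph has a matching that covers all agents with $t_i<1$, and a matching that covers all goods priced above $1$. The Mendelsohn--Dulmage theorem \cite{MD58} states that if a set on one side of a bipartite graph and a set on the other side can each be covered by a matching, then one matching covers both. Let $\mu$ be such a matching. Then (E1) and (E3) hold.

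Call a matched agent $i$ \emph{capped} if $p(\mu_i)=C_i$. For (E2) we must show that nobody is capped. A \emph{trail} from $i$ is a sequence of agents $i=j_0,j_1,\dots,j_r$ in which $j_l$ demands $\mu_{j_{l-1}}$ for each $l\ge1$, and $j_r$ is unmatched or is matched to a good of price $1$. Every capped agent has a trail, since otherwise the goods matched to the agents reachable from her would violate (E4).

Take a shortest trail among all trails from capped agents. Its agents are distinct, and none of $j_1,\dots,j_r$ is capped. For each $l\ge1$, the price $p(\mu_{j_{l-1}})$ equals $C_{j_l}$ or $w_{j_l}(\mu_{j_{l-1}})$. In the second case it lies in $F$ if $j_l$ is unmatched, and is adjacent to $w_{j_l}(\mu_{j_l})=p(\mu_{j_l})$ otherwise. Following the trail, we find that $C_i$ is linked to another cap or to an element of $F$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sp}
Let $(p,t,\mu)$ and $(p',t',\mu')$ be equilibria for two profiles that differ only in the report of agent $i$, and let $w_i$ be her valuation in the first equilibrium. If $i$ is matched in $\mu'$, then $w_i(\mu_i')<C_i$.
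\end{lemma}

\begin{proof}
Let $Y=\{g:p'(g)<p(g)\}$. These goods have $p$-price above $1$. Suppose that $j\ne i$ demands a good of $Y$ in the first equilibrium. Then (E1) for the second gives $t_j'<t_j\le1$. So $j$ is matched in $\mu'$, and
\[
p'(\mu_j')=w_j^{t_j'}(\mu_j')<\min\{C_j,w_j^{t_j}(\mu_j')\}\le p(\mu_j').
\]
Thus $\mu_j'\in Y$. If also $\mu_i'\in Y$, then $\mu'$ matches into $Y$ every agent who demands a good of $Y$ in the first equilibrium, contrary to (E4). Hence $p(\mu_i')\le p'(\mu_i')<C_i$, and the lemma follows from (E1).
\end{proof}

\subsubsection{From the market to an allocation}

Define $\phi(0)=-\infty$ and
\[
\phi(u)=\begin{cases}\ln u,&0<u\le K,\\ \ln K+u/K-1,&u\ge K.\end{cases}
\]

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 2: match-and-divide.} Every choice is made by a fixed rule that sees only the classes of the reports.
\begin{enumerate}[nosep]
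\item Choose an equilibrium, with valuations $w_1,\dots,w_n$.
\item Choose $P\in\{2\Delta,3\Delta,\dots,(n+1)\Delta\}$ such that no price lies in $(P-\Delta,P)$.
\item Call a good \emph{expensive} if its price is at least $P$. Let $H$ be the set of agents matched to expensive goods, and set $A_i=\{\mu_i\}$ for $i\in H$.
\item Let $L$ be the set of other agents and $R$ the set of other goods. Allocate $R$ to $L$ so as to maximize $\Phi=\sum_{i\in L}\phi(w_i(A_i))$.
\end{enumerate}
\end{minipage}}
\end{center}

By (E4), at most $n-1$ goods are priced above $1$. So $P$ exists and $L\ne\emptyset$. Since $w_i$ is equivalent to the report of agent $i$, it suffices to prove EF1 and PO for $w_1,\dots,w_n$. Write $u_i=w_i(A_i)$ and $p(S)=\sum_{g\in S}p(g)$.

Split $R$ into the set $M$ of goods matched to $L$ and the set $U$ of unmatched goods. As $P\le C\le C_i$, condition (E1) gives the first of the following facts:
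\begin{equation}\label{eq:facts}
w_i(g)\le p(g)\ \ (g\in R),\qquad w_i(U)\le3n,\qquad w_i(U)\ge2n\ \text{ if $i$ is unmatched}.
\end{equation}
The second holds because each good of $U$ is worth at most $1$, and the worst $m-n$ goods of agent $i$ are together worth at most $2n$. The third holds because $|U|\ge m-n$ and $t_i=1$.

Consider giving each matched agent of $L$ her matched good, and dividing $U$ by round-robin among the unmatched agents, if there are any. Round-robin is EF1, so each unmatched agent gets at least $(2n-(n-1))/n\ge1$. Leftover goods can only raise $\Phi$. Hence the maximum of $\Phi$ is finite and all $u_i$ are positive. Moreover, $K\phi(u)\le u+K\ln K$ for all $u$, and $K\phi(u)\ge u-1$ for $u\ge1$. Comparing $A$ with the allocation just described gives
\begin{equation}\label{eq:sum}
\sum_{i\in L}u_i\ge p(M)-n-nK\ln K.
\end{equation}

We record two properties of $\phi$. Its derivative is $1/\min\{u,K\}$, so $\phi$ is concave and $\phi(2q)-\phi(q)$ is non-decreasing in $q$. Therefore
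\begin{equation}\label{eq:half}
\phi(u)-\phi(u-x)\le\phi(2q)-\phi(q)\qquad\text{if }0<x\le\min\{u/2,q\},
\end{equation}
and the right side equals $\ln2$ when $q\le K/2$. Also, for $s\ge0$ and positive $a_l,b_l$, changing one term at a time and using concavity gives
\begin{equation}\label{eq:conc}
\phi\Bigl(s+\sum_la_l\Bigr)-\phi\Bigl(s+\sum_lb_l\Bigr)\le\sum_l\max\{0,\phi(a_l)-\phi(b_l)\}.
\end{equation}

The next two claims show that every bundle is small once one good is removed from it.

\begin{claim}\label{clm:tree}
Let $B$ be a partial allocation of $R$ to $L$ with positive utilities, and let $Q\subseteq M$ be a non-empty set of unallocated goods. Then some partial allocation of $R$ to $L$ has $\Phi$-value at least $\Phi(B)+\phi(p(Q))-\phi(3n^2)$.
\end{claim}

\begin{proof}
Let the \emph{children} of a good $\mu_j\in M$ be the goods of $B_j\cap M$. Every good has at most one parent, and the goods of $Q$ have none. So the goods of $Q$ are the roots of disjoint trees. For a good $g$ in these trees, let $n_g$ be the size of its subtree, and put $\gamma(g)=\max\{0,\phi(p(g))-\phi(3n\,n_g)\}$.

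We show by induction on $n_g$ that, once $g$ is unallocated, we can raise $\Phi$ by at least $\gamma(g)$ while changing only the bundles of the agents matched to its subtree. If $\gamma(g)=0$, do nothing. Otherwise give $g=\mu_j$ to $j$, take all children $c$ of $g$ away from her, and apply the induction hypothesis to each of them. Her new utility is at least $p(g)$. By \eqref{eq:facts}, her old utility was at most $3n+\sum_cp(c)$. Since $n_g=1+\sum_cn_c$, inequality \eqref{eq:conc} bounds its $\phi$-value by $\phi(3n\,n_g)+\sum_c\gamma(c)$. The subtrees of the children gain at least $\sum_c\gamma(c)$, so the total gain is at least $\gamma(g)$.

Apply this to every $g\in Q$. As $\sum_{g\in Q}n_g\le n$, inequality \eqref{eq:conc} gives $\sum_{g\in Q}\gamma(g)\ge\phi(p(Q))-\phi(3n^2)$.
\end{proof}

\begin{claim}\label{clm:extra}
For each $k\in L$ there is $f_k\in A_k$ such that $w_i(A_k\setminus\{f_k\})\le K/2$ for every agent $i$. In particular, $u_k\le P-\Delta+K/2$.
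\end{claim}

\begin{proof}
Let $Q\subseteq A_k\cap M$ be non-empty with $w_k(Q)\le u_k/2$, and put $q=p(Q)$. By \eqref{eq:facts} and \eqref{eq:half}, taking $Q$ from $k$ lowers $\Phi$ by at most $\phi(2q)-\phi(q)$. Claim~\ref{clm:tree} and the optimality of $A$ then give
\[
2\phi(q)-\phi(2q)\le\ln(3n^2).
\]
The left side is non-decreasing in $q$ by concavity, and equals $\ln(q/2)$ for $q\le15n^2$. Hence $q\le6n^2$.

List the goods of $A_k$ in any order, and let $f_k$ be the first good at which the running $w_k$-value reaches $u_k/2$. The goods before $f_k$ are worth at most $u_k/2$ to $k$, and so are the goods after it. So the goods of $M$ in $A_k\setminus\{f_k\}$ have total price at most $12n^2$. By \eqref{eq:facts}, $w_i(A_k\setminus\{f_k\})\le12n^2+3n\le K/2$. Finally, $w_k(f_k)\le p(f_k)\le P-\Delta$.
\end{proof}

\begin{lemma}\label{lem:ef1}
The allocation $A$ is EF1.
\end{lemma}

\begin{proof}
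The agents of $H$ hold single goods. Their utilities are at least $P>K/2$, so by Claim~\ref{clm:extra} they satisfy EF1 towards $L$. It remains to consider $i,k\in L$. Suppose that $w_i(A_k\setminus\{g\})>u_i$ for every $g\in A_k$. Note that an increase in utility raises $\phi$ by at least as much as it raises the logarithm.

\proofcase{Case 1. $u_k\ge K$.} Move $A_k\setminus\{f_k\}$ to $i$. By Claim~\ref{clm:extra} and \eqref{eq:half}, the term of $k$ in $\Phi$ falls by at most $\ln2$. The term of $i$ rises by more than $\ln2$.

\proofcase{Case 2. $u_k<K$.} Move to $i$ a good $g\in A_k$ that minimizes $w_k(g)/w_i(g)$. Since
\[
\frac{w_k(g)}{u_k}\le\frac{w_i(g)}{w_i(A_k)}<\frac{w_i(g)}{u_i+w_i(g)},
\]
the product of the two utilities strictly increases. As $\phi=\ln$ on $(0,u_k]$, so does $\Phi$.

\smallskip
Both cases contradict the optimality of $A$.
\end{proof}

\begin{lemma}\label{lem:po}
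The allocation $A$ is PO.
\end{lemma}

\begin{proof}
Let $B$ be an allocation with $w_i(B_i)\ge u_i$ for all $i$. Give each expensive good weight $P$, each $g\in M$ weight $p(g)$, and each good of $U$ weight $0$. If $B_i$ contains an expensive good, its weight is at least $P$. Otherwise its weight is at least $u_i-3n$, by \eqref{eq:facts}. So the weight of $B_i$ is at least $P-3n$ for $i\in H$, and at least $u_i-3n$ for $i\in L$.

Suppose that some $k\in L$ has an expensive good in $B$. By Claim~\ref{clm:extra}, the weight of $B_k$ is then at least $u_k+\Delta-K/2$. Summing over all agents,
\[
|H|P+p(M)\ge|H|P+\sum_{i\in L}u_i-3n^2+\Delta-K/2.
\]
With \eqref{eq:sum}, this gives $\Delta\le nK\ln K+n+3n^2+K/2$, contrary to the choice of $\Delta$.

So $B$ gives the agents of $L$ only goods from $R$. Since $A$ maximizes $\Phi$ and all values are positive, $B$ gives them all of $R$ and leaves their utilities unchanged. The agents of $H$ then receive one expensive good each. If $i\in H$ receives $g$, then (E1) and (E2) give
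\[
p(g)\ge\min\{C_i,w_i(g)\}\ge p(\mu_i),
\]
and the last inequality is strict if $i$ strictly prefers $g$ to $\mu_i$. The two ends have the same sum over $H$, so nobody is strictly better off.
\end{proof}

\subsubsection{match-and-divide is approximately-stable}

\begin{lemma}\label{lem:range}
Every agent $i$ has $\frac1{6n}\le u_i\le2C$.
\end{lemma}

\begin{proof}
For $i\in H$ we have $P\le u_i<C_i\le2C$. For $i\in L$ the upper bound follows from Claim~\ref{clm:extra}. If $i$ is unmatched, EF1 gives $u_i\ge w_i(A_k\cap U)-1$ for each $k\in L$. Summing and using \eqref{eq:facts}, we get $u_i\ge1$.

Now let $i_0\in L$ be matched. Let $i_{l+1}$ be the agent who holds $\mu_{i_l}$ in $A$, and call her value for $A_{i_{l+1}}\setminus\{\mu_{i_l}\}$ her \emph{remainder}. Stop at the first $r\ge1$ such that $i_r$ has appeared before, is unmatched, or has remainder at least $1/n$. Then $r\le n$. Put $q_l=p(\mu_{i_l})\ge1$, and move $\mu_{i_l}$ to $i_l$ for every $l<r$.

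Each of these agents now has utility at least $q_l$. For $1\le l<r$, agent $i_l$ previously had at most $q_{l-1}+1/n$, and $\phi(q_{l-1}+1/n)\le\phi(q_{l-1})+1/n$. So the terms of $i_0,\dots,i_{r-1}$ in $\Phi$ change in total by at least
\begin{equation}\label{eq:tele}
\phi(q_{r-1})-\phi(u_{i_0})-(r-1)/n.
\end{equation}
We show that the other agents can be made to lose, in total, at most
\begin{equation}\label{eq:loss}
\phi(q_{r-1})+1/n+\ln n+\ln2.
\end{equation}
If $i_r$ has appeared before, no other agent is affected. If she is new and has remainder at least $1/n$, then by concavity she loses at most $\phi(q_{r-1}+1/n)-\phi(1/n)$, which is within \eqref{eq:loss}.

Otherwise she is unmatched and has remainder less than $1/n$. By \eqref{eq:facts}, some other agent holds goods of $U$ that are worth at least $2$ to $i_r$. Each of them is worth at most $1$ to her, so they can be split into two parts that are each worth at least $1/2$ to her. Give her the part that the holder values less. By \eqref{eq:half} with $q=3n$, the holder loses at most $\ln2$. Agent $i_r$ goes from at most $q_{r-1}+1/n$ to at least $1/2\ge1/n$. So \eqref{eq:loss} holds here too.

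Since $A$ maximizes $\Phi$, the quantity \eqref{eq:tele} is at most \eqref{eq:loss}. This gives $\phi(u_{i_0})\ge-\ln(2en)$, and so $u_{i_0}\ge\frac1{2en}>\frac1{6n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ubn}]
Property i) is Lemmas~\ref{lem:ef1} and~\ref{lem:po}. Property ii) holds because the algorithm sees only classes. For iii), let agent $i$ receive $S$ when she reports $v$, and $S'$ when she reports an $\alpha$-neighbour $v'$. Let $w$ and $w'$ be her valuations in the two equilibria.

We first find a bundle $Z$ with $w'(Z)\ge1$ and $w(Z)\le2C$. If $i$ is matched in the second equilibrium, take $Z=\{\mu_i'\}$ and apply Lemma~\ref{lem:sp}. Otherwise take $Z=G_{n+1}$, which is the same set for both reports because they rank the goods alike. Then $w(Z)\le2n=w'(Z)$.

By Lemma~\ref{lem:range}, $w'(S')\le2C$ and $w(S)\ge\frac1{6n}$. Applying Lemma~\ref{lem:path}~b) to each of the two classes gives
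\begin{equation}\label{eq:anchor}
v'(S')\le\Gamma v'(Z)\qquad\text{and}\qquad v(Z)\le\Gamma v(S).
\end{equation}
By \eqref{eq:close}, it follows that $v'(S')\le\Gamma^2v(S)+\Gamma\alpha/2$. Exchanging the two reports gives $v(S)\le\Gamma^2v'(S')+\Gamma\alpha/2$. Since $|v(S')-v'(S')|\le\alpha/2$, property iii) follows. Finally, $S$ and $S'$ are non-empty, so with integer values both utilities are at least $1$. This gives the factor $\Gamma^2(1+\alpha)$.
\end{proof}

\noindent\textbf{Remark:} Inequality \eqref{eq:anchor} also covers relative errors. If a mistake keeps the ranking of the goods and changes each value by a factor of at most $\lambda$, then the agent's utility changes by a factor of at most $\lambda^2\Gamma^2$, even for real valuations.

\medskip\noindent\textbf{Remark:} Every step of Algorithm~2 can be carried out by a finite search. The paths can be chosen rational. The equilibrium conditions are then a finite Boolean combination of rational linear inequalities, so they have a rational solution. The finite values of $\Phi$ then have the form $a+\ln b$ with $a,b$ rational, and such numbers can be compared exactly.

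\section{Discussion}

For two agents and $\alpha\le T/3$, we have determined the best approximate-stability factor of a PMMS and PO algorithm on real valuations. Since the lower bound uses only weak-approximate-stability, exact stability on equivalent reports costs nothing in this setting. For each fixed $n\ge3$ and integer valuations, EF1 and PO are compatible with a factor that is linear in $\alpha$ and independent of $T$ and $m$, and linear growth is necessary.

Several questions remain. We have not tried to optimize the polynomial in Theorem~\ref{thm:ubn}, and we do not know whether the factor has to grow with $n$ at all. For two agents, the optimal factor for $\alpha>T/3$ is unknown. Finally, our algorithms use exhaustive search, so they do not answer the question in \cite{ML20} of whether approximate-stability, EF1 and PO can be achieved together in polynomial time.

\appendix
\section{Omitted Proofs}\label{app}

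\begin{proof}[Proof of Claim~\ref{clm:agree}]
Since $\cE=\emptyset$, $v_2(B)\ge T/2$ implies $v_1(B)>T/2$. Applying this to the complement of $B$ shows that $v_2(B)\le T/2$ implies $v_1(B)<T/2$. The two implications give the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:lean}]
By \eqref{eq:close}, $v(S)\ge(T-\alpha)/2$. As $\rho=1+T/(T-\alpha)$, it suffices to show that $v(A)-v(S)\le T/2$. If $v'(A)\le v'(S)$, then \eqref{eq:close} gives $v(A)-v(S)\le\alpha\le T/2$. Otherwise $A$ is lean for $v$, and $A$ meets $S$ because $v'(A)+v'(S)>T$. So $A\setminus S$ is a proper subset of $A$, and $v(A)-v(S)\le v(A\setminus S)<T/2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:below}]
Put $s=v'(S)$ and $a=\alpha/T$. We have $v'(A)\le s$.

\proofcase{Case 1. $s\ge2T/5$.} By \eqref{eq:close},
\[
\frac{v(A)}{v(S)}\le\frac{s+\alpha/2}{s-\alpha/2}\le\frac{4+5a}{4-5a}\le\frac{2-a}{1-a}=\rho.
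\]
The last inequality is equivalent to $10a^2-15a+4\ge0$, which holds for $0\le a\le1/3$.

\proofcase{Case 2. $s<2T/5$.} Every bundle is then either \emph{low}, with $v'$-value below $2T/5$, or \emph{high}, with $v'$-value above $3T/5$. The bundle $A$ is low, and $S$ is a best low bundle under $v'$. If a single good $x$ is high, then $S=\G\setminus\{x\}\supseteq A$, and we are done.

Otherwise, call a good $g$ \emph{large} if $v'(g)>T/5$. Adding a good that is not large to a low bundle leaves it low, and any two large goods form a high bundle. So the low bundles are exactly those with at most one large good. Hence $S$ consists of all goods that are not large, together with a most valuable large good. Since $v$ and $v'$ rank the goods alike, $v(A)\le v(S)$.
\end{proof}

\end{document}
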